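# Weight Inversions and the Decidability Frontier of Two-Clock Timed Games with Non-Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Value Problem asks whether the value of a weighted timed game is at most a given threshold. With two clocks, it is known to be undecidable in general and decidable for almost divergent games. We strengthen both results for turn-based two-clock games with non-negative integer weights.

First, the problem is undecidable even when every location of Min has weight 1, every location of Max has weight 0, and transitions are free. Second, the value is rational (or infinite) and computable whenever every cycle containing an *inversion* has weight at least 1. An inversion is a change of player, made while neither clock is an integer, in which Min's location is heavier than Max's.

The two results meet. If Min's locations have weight at most $a$ and Max's have weight at least $b$, then the problem is decidable exactly when $a\le b$.

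## 1 Introduction

Timed automata [1] describe systems whose behaviour depends on real-valued clocks. Weighted timed games (WTGs) [2, 4] add costs and an opponent. Min tries to reach a goal cheaply, Max tries to stop her, and each location charges for the time spent in it. The *Value Problem* asks whether the infimum of the costs that Min can guarantee is at most a given threshold.

The first undecidability results concerned the existence of a strategy meeting the threshold. They used a *stopwatch* cost, that is, location weights 0 and 1. Brihaye, Bruyère and Raskin [7] needed five clocks, and Bouyer, Brihaye and Markey [3] needed three. Brihaye et al. [8] treated two clocks with negative weights, as well as time-bounded stopwatch games with five clocks. Bouyer, Jaziri and Markey [5] proved the Value Problem itself undecidable with three clocks. With one clock it is decidable [6, 12].

Guilmant, Ouaknine, Vialard and Wuttke [10] settled the two-clock case. They prove undecidability with non-negative weights, even under a time bound. They also prove decidability for almost divergent games, extending [13]. For non-negative weights these are the *almost non-Zeno* games, in which every cycle has weight 0 or at least 1. Since then, time-bounded games have been shown to be approximable [14].

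There is considerable room between the two theorems of [10]. The reduction uses many different weights. In particular, Min waits at weight 30 and Max at weight 0, so that Max cannot profit from disturbing the simulation. The decision procedure, for its part, excludes all cycles of small positive weight. We show that a gap of 1 between the players suffices for undecidability, and that cycles of small weight are harmless without such a gap.

| Two clocks, weights in $\mathbb N$ | Value Problem |
|---|---|
| Time-bounded | Undecidable [10] |
| Min's locations weigh 1, Max's weigh 0 | **Undecidable** |
| Min's weigh $\le b+1$, Max's weigh $\ge b$, time-bounded | **Undecidable** |
| Min's weigh $\le b$, Max's weigh $\ge b$ | **Decidable** |
| Every transition resets a clock | **Decidable** |
| Almost non-Zeno | Decidable [10, 13] |

*Figure 1. Known results and, in bold, those of this paper.*

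### Contributions

**Theorem 1.** *The Value Problem is undecidable for two-clock WTGs without transition weights, in each of the following cases.*

*(a) Every location of Min has weight 1 and every location of Max has weight 0.*

*(b) For any fixed $b\in\mathbb N$: the game is time-bounded, Min's locations have weights in $\{0,\dots,b+1\}$, and Max's have weights at least $b$. For $b=0$, the weights $0,1,2$ suffice.*

Call a game *inversion-divergent* if every cycle containing an inversion has weight at least 1 (see Section 2).

**Theorem 2.** *Let $\mathcal G$ be an inversion-divergent two-clock WTG with weights in $\mathbb N$. On each region, its value is either $+\infty$ or a piecewise affine function with rational coefficients, and it can be computed.*

This class contains the almost non-Zeno two-clock games (Remark 4). It also contains all one-clock games with non-negative weights: add a second clock that every transition resets. Together, the theorems give two classifications.

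**Corollary 3.** *Consider two-clock WTGs with weights in $\mathbb N$.*

1. *For $a,b\in\mathbb N$, restrict Min's location weights to be at most $a$ and Max's to be at least $b$. The Value Problem is decidable if and only if $a\le b$.*
2. *For non-empty $A,B\subseteq\{0,1\}$, restrict Min's location weights to $A$ and Max's to $B$. The Value Problem is undecidable if and only if $1\in A$ and $0\in B$.*

Indeed, Theorem 1 covers the undecidable cases, and in the other cases there are no inversions. Example 8 shows that a single transition producing inversions can make the value irrational.

Theorem 1(a) is not time-bounded. Theorem 2 does not cover negative weights, which [10] allows, and we do not study its complexity.

We take several ideas from [10]: the encoding of counters by a shrinking delay, the use of a weight gap to keep Max from waiting, and the circular clock difference. We also extend to weighted games their observation that, in a weightless game, a player who hands over control without a reset may as well wait first. Paying for a clock value during a round trip goes back to [3, 7], and bounded unfolding to [4, 5]. The main new ingredient of Theorem 2 is an induction on slopes (Lemma 14).

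## 2 Definitions

A *two-clock WTG* has clocks $x,y$ and finitely many locations. Each location is a goal or belongs to Min or to Max. A transition has a guard, which is a conjunction of comparisons of clocks with natural numbers, and a set of clocks to reset. Transitions and non-goal locations have weights $w(\cdot)\in\mathbb N$.

From a configuration $(\ell,\nu)$, the owner of $\ell$ picks a delay $d\ge0$ and a transition $t$ whose guard holds at $\nu+d$. This step costs $d\,w(\ell)+w(t)$. A play that reaches a goal weighs the sum of its costs, and any other play weighs $+\infty$. The value $\mathsf{Val}(\ell,\nu)$ is the infimum over Min's strategies of the supremum over Max's strategies of this weight. Games start with both clocks at 0. A game is *time-bounded* if the durations of its plays are bounded.

Let $M$ be the largest constant in the guards. The *region* of a valuation records the integer parts of the clocks, truncated at $M+1$, which fractional parts vanish, and how the fractional parts compare. A *cycle* is a non-empty run that starts and ends in the same location and region.

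An *inversion* is a step $(\ell,\nu)\to(\ell',\nu')$ such that:

- one of $\ell,\ell'$ belongs to Min and the other to Max;
- Min's location has the strictly larger weight;
- neither clock is an integer in $\nu'$. In particular, no clock is reset.

**Remark 4.** Almost non-Zeno games are inversion-divergent. Take a cycle containing an inversion, and consider all runs with the same transitions, regions and integer parts. They form a convex set of cycles, on which the weight is affine. Time can elapse within the region of the inversion, so one of these cycles spends positive time in Min's location, whose weight is positive. As no cycle has weight in $(0,1)$, they all have weight at least 1.

We write $\wedge$ for minimum, and opt for the infimum or supremum according to the player. Piecewise affine (PA) functions are continuous and have finitely many pieces.

The Bellman operator $\mathcal F$ maps a function $f$ on configurations to the optimum, over all steps, of the cost plus $f$ at the successor. At a goal it returns the final payoff, which is 0 unless stated otherwise. At a deadlock it returns $+\infty$. We use the following standard fact.

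**Lemma 5.** *In a turn-based game with non-negative costs and payoffs, $\mathsf{Val}=\mathcal F(\mathsf{Val})$, and every real-valued $f\le\mathcal F(f)$ satisfies $f\le\mathsf{Val}$. Hence, for $c\ge0$, the capped value $c\wedge\mathsf{Val}$ is the greatest fixed point of $c\wedge\mathcal F$.*

*Proof.* The equation follows by splitting off the first step. If $f\le\mathcal F(f)$, Max can play so that the accumulated cost plus $f$ drops by at most $\varepsilon2^{-k}$ at step $k\ge1$. This secures $f-\varepsilon$. Finally, $c\wedge\mathcal F(f)=c\wedge\mathcal F(c\wedge f)$ because costs are non-negative. ∎

## 3 Undecidability

We reduce from the Halting Problem for deterministic two-counter machines [11]. Each non-halting state either increments a counter, or tests a counter and decrements it if it is non-zero. Both counters start at 0. Sections 3.1–3.5 prove Theorem 1(a), and Section 3.6 proves (b).

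### 3.1 Overview of the reduction

Theorem 1(a) follows from this proposition.

**Proposition 6.** *There is an integer $C$ with the following property. From a machine $\mathcal M$ one can build a game as in Theorem 1(a) whose value is at most $C+2$ if and only if $\mathcal M$ does not halt.*

A number $z\in[0,2]$ is stored in one of the valuations
$$X(z)=(2-z,\,0),\qquad Y(z)=(0,\,z).$$
The *code* $z=2^{-i}3^{-j}5^{-k}7^{-l}$ represents the counter values $i-j$ and $k-l$. Every instruction divides $z$ by an integer.

We write values as a fixed affine *baseline* plus an *excess* $\delta(z)$. The excess will vanish exactly where Min can continue a faithful simulation. Let $\mathcal A$ be the set of non-negative 1-Lipschitz functions on $[0,2]$. Let $\mathcal B$ be the set of $\delta\in\mathcal A$ with $\delta\le1$ and $\delta(2)=1$. Both sets are closed under min, max and uniform limits.

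### 3.2 Paying affine functions

A *forced wait* is a location with a single outgoing transition, guarded by an equality. It costs its duration if we give it to Min, and nothing if we give it to Max.

From $X(z)$, waiting until $x=2$ and resetting $x$ takes time $z$ and leads to $Y(z)$. From $Y(z)$, waiting until $y=2$ and resetting $y$ takes time $2-z$ and leads to $X(z)$. We can thus switch between the two valuations for free, and pay $z$ or $2-z$ as often as we like.

We can also pay 1 and return to $X(z)$. Wait until $y=1$ and pay for it, then wait until $x=4$ and reset $x$, then wait until $y=4$ and reset $y$. Choices between modules are made without delay, using the guard $y=0$ or $x=0$.

The module $\mathrm{Shrink}(f,g)$ is entered at $X(z)$. Min waits and, with $x\le2$, passes control to Max without a reset. Max may wait too, and has two transitions:

- with $x\le2$, reset $y$, reaching some $X(t)$, from which the value is $g(t)$;
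- with $x=2$, reset $x$, reaching $Y(z)$, from which the value is $f(z)$.

If $g$ is non-decreasing, Max gains nothing by delaying the first transition. The value of the module is then
$$\min_{0\le t\le z}\ \big(z-t+\max(f(z),g(t))\big).\tag{1}$$

**Lemma 7.** *For every rational $\gamma$ and every large enough integer $m$, there is an acyclic module that leads to the goal and has value $\gamma z+m$ from $X(z)$, or from $Y(z)$.*

*Proof.* Choose integers $0\le p<q$ with $\gamma+p/q\in\mathbb Z$. For $f(z)=pz$ and $g(t)=qt$, the minimum in (1) is attained at $t=pz/q$ and equals $(1+p-p/q)z$. Payments of $z$ or $2-z$ beforehand correct the slope, and payments of 1 correct the constant. ∎

We call these modules *exits*. Only finitely many slopes and offsets from $C$ are needed below, and they do not depend on $\mathcal M$. We fix $C$ large enough for all the required exits to exist.

**Example 8.** In a location $\ell$, let Min either pay $2z$ and finish, or enter $\mathrm{Shrink}(f,g)$. Here $f(z)=z$, and $g$ pays $t$ and returns to $\ell$. By (1), one round transforms the function $vz$ into $(2-\frac1{v+1})z$. Starting from the upper bound $2z$, the slopes $2,\frac53,\frac{13}8,\dots$ converge to a fixed point. By Lemma 5, the value at $X(1)$ is the golden ratio. Only one transition of this game produces inversions.

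### 3.3 Updating the counters

The locations that simulate $\mathcal M$ are entered at $X(z)$ and have baseline $C+2z$. To divide by an integer $m\ge2$, we use $\mathrm{Shrink}(f,g)$ with the exit $f(z)=C+\frac{m+1}m z$. The branch $g$ pays $(m-1)t$ and moves to the next location.

If that location has excess $\delta\in\mathcal A$, then $g(t)=C+(m+1)t+\delta(t)$ is non-decreasing. By (1), the module has excess
$$\mathsf D_m\delta(z)=\min_{0\le t\le z}\max\big(z/m-t,\ mt-z+\delta(t)\big).$$

**Proposition 9.** *If $\delta\in\mathcal A$, then $\mathsf D_m\delta\in\mathcal A$ and $\mathsf D_m\delta(z)\le\delta(z/m)$. Moreover, $\mathsf D_m\delta(z)=0$ if and only if $\delta(z/m)=0$.*

*Proof.* The first term is positive for $t<z/m$, and the second is positive for $t>z/m$. At $t=z/m$ their maximum is $\delta(z/m)$. This proves everything except the Lipschitz bound.

Let $t$ be optimal for $z$, and use $\min(t,z')$ at another point $z'$. If $t\le z'$, both terms change by at most $|z-z'|$. Otherwise the first term becomes non-positive. The second grows by at most $|z-z'|$, since $mt+\delta(t)$ is non-decreasing. ∎

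### 3.4 Testing a counter

To test a counter, Min tries to multiply the code back up to 1. The testing locations are entered at $Y(z)$ and have baseline $C-z$. We reach them from $X(z)$ by paying $3z$, which reconciles the two baselines.

For an integer $\kappa\ge1$, the module $\mathrm{Grow}_\kappa$ multiplies by $1+1/\kappa$. Min may first take the exit $C+1-z$, whose excess is 1. Otherwise she waits and, with $y\le2$, passes control to Max without a reset. Max may wait too, and has three transitions. Let $d$ be the value of $x$ when he moves.

1. With $y\le2$, reset $x$ and continue at $Y(z+d)$, with value $C-z-d+\delta(z+d)$.
2. With $y\le2$, reset $y$, reaching $X(2-d)$, and take an exit of value $C-(\kappa+1)d$.
3. With $y=2$, reset $y$, reaching $X(z)$, and take the exit $C-z-z/\kappa$.

For $\delta\in\mathcal B$, none of these values increases with $d$, so Max gains nothing by waiting. Adding the cost $d$ of Min's delay, we obtain the excess
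$$\mathsf G_\kappa\delta(z)=1\wedge\min_{0\le d\le2-z}\max\big(\delta(z+d),\ z-\kappa d,\ d-z/\kappa\big).$$

**Proposition 10.** *If $\delta\in\mathcal B$, then $\mathsf G_\kappa\delta\in\mathcal B$. With $z'=(1+1/\kappa)z$, we have $\mathsf G_\kappa\delta(z)=0$ if and only if $z'\le2$ and $\delta(z')=0$.*

*Proof.* Extend $\delta$ by the constant 1 beyond 2. Because of the cap at 1, we may then let $d$ range over $[0,\infty)$. For fixed $d$, all three terms are 1-Lipschitz in $z$, and hence so is $\mathsf G_\kappa\delta$. Its value at 2 is 1. The last two terms are both non-positive only for $d=z/\kappa$, which gives the zero set. ∎

The chain $\mathsf G^{(n)}=\mathsf G_1\mathsf G_2\cdots\mathsf G_{n-1}$ multiplies by $n$. For a finite set $P$ of integers $n\ge2$, we add a location of Min whose excess satisfies
$$\tau_P=|z-1|\ \wedge\ \min_{n\in P}\mathsf G^{(n)}\tau_P.\tag{2}$$
The option $|z-1|$ is a choice of Max between the exits $C-1$ and $C+1-2z$.

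Suppose that $\tau_P\in\mathcal B$ satisfies (2). Then, for $z>0$,
$$\tau_P(z)=0\iff 1/z\text{ is a (possibly empty) product of elements of }P.\tag{3}$$
This follows from Proposition 10 by induction on $\lfloor\log_2(2/z)\rfloor$.

### 3.5 Combining the modules

Each state $q$ of $\mathcal M$ becomes a location of Min, with excess $\delta_q$. She may always take the exit $C+3z$, whose excess is $z$. We connect the modules according to the following equations, in which minima are choices of Min and maxima are choices of Max.

- If $q$ is halting, then $\delta_q=z$.
- If $q$ increments the first counter and goes to $q'$, then $\delta_q=z\wedge\mathsf D_2\delta_{q'}$.
- If $q$ tests the first counter, going to $q'$ if it is zero and to $q''$ otherwise, then
$$\delta_q=z\ \wedge\ \max\big(\tau_{\{6,5,7\}},\,\mathsf D_6\delta_{q'}\big)\ \wedge\ \max\big(\mathsf G^{(2)}\tau_{\{2,6,5,7\}},\,\mathsf D_3\delta_{q''}\big).$$

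For the second counter, exchange $(2,3,6)$ with $(5,7,35)$. The game starts with a free wait until $x=1$ and a reset of $y$. This leads to $X(1)$ in the initial state $q_0$.

*Proof of Proposition 6.* We first show that the true excesses lie in $\mathcal A$, and in $\mathcal B$ for testing locations. The exits bound them above by $z$ and by 1 respectively. Iterate the equations from these bounds. By Propositions 9 and 10, the iterates stay in $\mathcal A$ and $\mathcal B$. Our formulas for the modules therefore apply at every round, and all iterates are upper bounds on the true excesses.

The iterates decrease and are 1-Lipschitz, so they converge uniformly to a solution of the equations. This solution extends through the acyclic modules to a fixed point of the Bellman operator. By Lemma 5 it is also a lower bound, and so it gives the true excesses. In particular, the game has value $C+2+\delta_{q_0}(1)$.

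Let $(q_n,z_n)$ be the successive states and codes in the run of $\mathcal M$. By (3), at a code, $\tau_{\{6,5,7\}}$ vanishes exactly when $i=j$. Likewise, $\mathsf G^{(2)}\tau_{\{2,6,5,7\}}$ vanishes exactly when $i>j$. The second counter is symmetric. Proposition 9 now gives
$$\delta_{q_n}(z_n)\le\delta_{q_{n+1}}(z_{n+1}),\qquad\text{and}\qquad\delta_{q_n}(z_n)=0\implies\delta_{q_{n+1}}(z_{n+1})=0.$$
If $\mathcal M$ runs forever, then $\delta_{q_0}(1)\le z_n\le2^{-n}$ for every $n$, so $\delta_{q_0}(1)=0$. If it halts at step $n$, then $\delta_{q_n}(z_n)=z_n>0$, so $\delta_{q_0}(1)>0$. ∎

### 3.6 Bounding time with a third weight

For Theorem 1(b), Min chooses her delays at weight $b+1$ and Max chooses his at weight $b$. Locations left without delay have weight $b$. Forced waits of weight 0 or 1 go to Min, and those of weight $b$ or $b+2$ introduced below go to Max. Lemma 7 still holds: take $g(t)=(q+b)t$, which adds $bz$ to the value of Shrink.

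The baselines become $C+(b+1)z$ and $C-(b+1)z$, so entering a test costs $(2b+2)z$. All other exits keep their excess, except in the two modules described next. In both, Min waits and passes control to Max, who either continues without any payment or enters one of two forced waits.

- **Division.** Max continues by resetting $y$. The forced waits last until $x=2$ and reset $x$. The one of weight $b$ leads to the exit $C+z/m$. The one of weight $b+2$ leads to the exit $C-z/m$.
- **Multiplication.** Max continues by resetting $x$. The forced waits last until $y=2$ and reset $y$. The one of weight $b$ leads to the exit $C-2b-z-z/\kappa$. The one of weight $b+2$ leads to the exit $C-2(b+2)+z+z/\kappa$.

If Max waits $\varepsilon$ before continuing, he loses $\varepsilon$ against the baseline and gains at most $\varepsilon$ in the excess. Waiting before a forced wait does not help him either. The excesses are therefore
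$$\min_{0\le t\le z}\max\big(\delta(t),|t-z/m|\big)\qquad\text{and}\qquad1\wedge\min_{0\le d\le2-z}\max\big(\delta(z+d),|d-z/\kappa|\big).$$

Propositions 9 and 10 hold for these operators. The Lipschitz bounds again follow by using $\min(t,z')$ in the first case and by extending $\delta$ in the second. Section 3.5 then applies with threshold $C+b+1$.

The simulation loop never resets $x$, the testing loops never reset $y$, and both clocks stay at most 2 in these loops. The rest of the game is acyclic with bounded delays. Hence the game is time-bounded. ∎

## 4 Interlude: Regions and coordinates

We now prepare the proof of Theorem 2. A *node* is a pair of a location and a region. Let $\rho$ be the number of nodes. Within a node, we record only the fractional parts of the clocks.

We cut delays at the borders of regions. A move either *fires* a transition after a delay within the current region, or *passes* to the next region. A pass is allowed only if some clock is at most $M$ and some transition of the location is enabled in a later region.

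Once both clocks exceed $M$, further waiting does not help Min, nor Max at weight 0. Suppose a location of Max has positive weight and a transition that is enabled when both clocks exceed $M$. Its value is then $+\infty$, and we make it a *sink*. Deadlocked nodes are sinks too. These changes preserve the value.

If Min can force the goal, she can do so within $\rho$ moves, by the attractor construction on nodes. Each move costs at most $2w_{\max}$, where $w_{\max}$ is the largest weight. Fix an integer $c>2\rho w_{\max}$. The value is infinite exactly when it is at least $c$, so it suffices to compute $c\wedge\mathsf{Val}$.

A node is *thin* if some fractional part is zero, and *open* otherwise. Following [10], we use the circular clock difference $z$ as a coordinate.

- Valuations of thin nodes are $(0,z)$ or $(1-z,0)$.
- Valuations of open nodes are $(d,z+d)$ with $0<d<e(z):=1-z$, or $(1-z+d,d)$ with $0<d<e(z):=z$.

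The origin and the diagonal are the case $z=0$ of the first forms. Letting time pass preserves $z$.

We define all functions on the closed sets given by $z\in[0,1]$ and $d\in[0,e(z)]$. For origin and diagonal nodes, only the values at $z=0$ matter.

## 5 Inversion-divergent games

### 5.1 Unfolding inversions

**Proposition 11.** *Suppose that every inversion ends the play, with a given non-negative rational PA payoff depending on the configuration reached. Then the value capped at $c$ is given on each node by a rational PA function, which can be computed.*

We first show how this implies the theorem.

*Proof of Theorem 2.* Let $V_{-1}=c$. Let $V_j$ be the capped value when inversions end the play with payoff $V_{j-1}$. Proposition 11 computes each $V_j$ in turn. By induction, $V_j$ is the capped value of the game in which plays with more than $j$ inversions have infinite weight.

A play with more than $\rho c$ inversions enters some node by an inversion at least $c+1$ times. It thus contains $c$ consecutive cycles with an inversion, and has weight at least $c$. Hence $V_{\rho c}=c\wedge\mathsf{Val}$. ∎

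Proposition 11 reduces to equations in one real variable. A *line system* has unknown functions $u_1,\dots,u_n:[0,1]\to[0,c]$ and equations $u_i=c\wedge F_i(u)$. Each $F_i(u)(z)$ has one of four forms:

- **(K)** a given non-negative rational PA function, or one of the constants $u_j(0)$ and $u_j(1)$;
- **(A)** $u_j(z)+\alpha z+\beta(1-z)$, with $\alpha,\beta\in\mathbb N$;
- **(M)** the minimum or maximum of $u_j(z)$ and $u_k(z)$;
- **(W)** a *wait*: the infimum or supremum of $r|t-z|+u_j(t)$ over $t\in[z,1]$ or over $t\in[0,z]$, with $r\in\mathbb N$.

**Theorem 12.** *The iteration of a line system from the constant $c$ converges uniformly to its greatest solution. This solution is rational PA and can be computed.*

We prove this in Section 5.3.

### 5.2 From two clocks to one variable

*Proof of Proposition 11.* At an open node, we merge consecutive moves of the same player. A *macro move* is a sequence of non-resetting firings between nodes of that player, followed by a last move of another kind. The last move is one of:

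- a move ending the play (a goal, a sink or an inversion);
- a reset;
- a pass;
- a *hand-over*, that is, a non-resetting firing to the opponent that is not an inversion.

If Max can fire forever among his own nodes of the region, we make the node a sink. Otherwise he has finitely many sequences. Min needs only sequences of length at most $2\rho$, since she can remove loops before and after a lightest node.

The player can place the delay, up to an arbitrarily small amount, in the best node of the sequence. Let $r$ be the weight of that node, the least for Min and the greatest for Max. Let $w$ be the total transition weight. The capped Bellman operator at an open node $\ell$ is then
$$\Phi(f)_\ell(z,d)=c\wedge\operatorname*{opt}_{\text{macro moves}}\ \operatorname*{opt}_{d\le d'\le e(z)}\big(w+r(d'-d)+f(\text{successor at time }d')\big).$$
For a pass, $d'=e(z)$. For a move ending the play, $f$ is replaced by the payoff, which is $c$ for a sink.

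At a thin node, the player fires at once or passes into an open node with the same owner and weight. We close the ranges of all delays, which changes nothing at actual configurations when $f$ is continuous. The operator $\Phi$ is monotone, is non-expansive in the uniform norm, and preserves rational PA functions effectively.

Let $f^k=\Phi^k(c)$. For $d\le d'$, each $f=f^k$ satisfies
$$\begin{aligned}f_\ell(z,d)&\le w(\ell)(d'-d)+f_\ell(z,d')&&\text{at open nodes of Min},\\ f_\ell(z,d)&\ge c\wedge\big(w(\ell)(d'-d)+f_\ell(z,d')\big)&&\text{at open nodes of Max}.\end{aligned}\tag{4}$$
This holds because $r\le w(\ell)$ for Min and $r\ge w(\ell)$ for Max.

By (4), the optimum for a pass from a thin node is attained at $d=0$. Now consider a hand-over to a node $\ell'$. It is not an inversion, so $r\le w(\ell')$ if Min moves, and $r\ge w(\ell')$ if Max moves. In both cases, (4) applied to $\ell'$ shows that **the capped optimum is attained at $d'=e(z)$**.

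Consequently, $\Phi(f)$ depends only on the following *traces* of $f$:

- $T_\ell(z)=f_\ell(z)$ for thin nodes;
- $S_\ell(z)=f_\ell(z,0)$ and $E_\ell(z)=f_\ell(z,e(z))$ for open nodes.

For a node with valuations $(d,z+d)$, a macro move to $\ell'$ contributes $w$ plus the following terms to the new traces.

| Last move | Term in $S_\ell(z)$ | Term in $E_\ell(z)$ |
|---|---|---|
| reset $x$ | $\operatorname{opt}_{t\in[z,1]}\big(r(t-z)+T_{\ell'}(t)\big)$ | $T_{\ell'}(1)$ |
| reset $y$ | $\operatorname{opt}_{t\in[z,1]}\big(r(1-t)+T_{\ell'}(t)\big)$ | $T_{\ell'}(z)$ |
| reset both | $\operatorname{opt}(0,r(1-z))+T_{\ell'}(0)$ | $T_{\ell'}(0)$ |
| pass | $r(1-z)+T_{\ell'}(z)$ | $T_{\ell'}(z)$ |
| hand-over | $r(1-z)+E_{\ell'}(z)$ | $E_{\ell'}(z)$ |
| end of play | a known PA function | a known PA function |

The other open nodes are symmetric under exchanging the clocks and replacing $z$ by $1-z$. At thin nodes the terms are $w+T_{\ell'}(z)$, $w+T_{\ell'}(0)$, $S_{\ell'}(z)$ and constants.

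Naming every subterm gives a line system. Capping a subterm at $c$ is harmless, since only non-negative quantities are added to it. One round of the nested recursion lowers the traces at least as much as one round of the line system. The traces of $f^k$ therefore lie between the greatest solution of the system and its $k$-th iterate.

By Theorem 12, these traces converge uniformly to computable rational PA functions. Hence $f^k$ converges uniformly to a computable rational PA fixed point $f$ of $\Phi$. The capped value is at most every $f^k$, and it is at least $f$ by Lemma 5. ∎

### 5.3 Solving line systems

A *subsolution* is a tuple of bounded functions that satisfies the equations with $\le$ in place of $=$. Multiplying all data by a common denominator, we may assume that the given functions have integer slopes. Let $K_0$ be an integer bounding the absolute values of these slopes, all $|\alpha-\beta|$, and all $r$.

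**Lemma 13.** *The iterates converge uniformly to a solution that is $(n+1)K_0$-Lipschitz and lies above every subsolution.*

*Proof.* The iterates $u^k$ are PA and decrease with $k$. Fix $k$ and $i$, and take $z$ outside a suitable finite set. Near $z$, the function $u^k_i$ is either a line of slope at most $K_0$ in absolute value, or of the form $u^{k-1}_j+h$. Here $h$ is zero or the affine term of an equation (A). Repeat this for $u_j^{k-1}$, and so on.

Suppose an index $j$ occurs twice in this chain. Then near $z$ we have $u_j^p=H+u_j^q$ with $q<p$, where $H$ is the sum of the terms $h$ in between. Since $u_j^p\le u_j^q$ and each $h$ is non-negative, these terms all vanish near $z$. So at most $n$ terms of the chain are non-zero, and the slope of $u_i^k$ is at most $(n+1)K_0$ in absolute value.

The iterates thus converge uniformly. Their limit is a solution because the equations are non-expansive. Every subsolution lies below every iterate. ∎

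The next lemma bounds the number of pieces when no equation (A) lowers a slope.

**Lemma 14.** *Let $F$ be a monotone operator on $n$-tuples of bounded functions on $[0,1]$. Let $u$ be a $K$-Lipschitz fixed point, with $K\in\mathbb N$, that lies above every $v\le F(v)$. Let $J$ be a closed interval. Suppose that for each $i$, either $u_i$ is affine on $J$ with integer slope, or $F_i(v)$ is one of:*

- *$v_j+\alpha z$ with $\alpha\in\mathbb N$;*
- *$\min(v_j,v_k)$ or $\max(v_j,v_k)$;*
- *the infimum or supremum of $v_j(t)+\sigma(z-t)$ over $t\in[z,1]$ or over $t\in[0,z]$, with $\sigma\in\mathbb Z$.*

*Then $u$ is PA on $J$, with integer slopes and at most $(4n^2+1)^{2K+1}$ pieces.*

*Proof.* Fix an integer $s$ and put $W_i(z)=u_i(z)-sz$. On an interval $I$, call $i$ *low* if $u_i$ is affine with integer slope below $s$. Call it *high* if $W_i$ is non-decreasing. Call $I$ *$s$-good* if every index is low or high.

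The interval $J$ is $(-K)$-good. On a non-degenerate $(K+1)$-good interval, every index is low. So it suffices to cut each $s$-good interval $I=[p,q]\subseteq J$ into at most $4n^2+1$ intervals that are $(s+1)$-good.

The idea is that a high function can be flat only at finitely many levels. Any other flat part could be raised, contradicting the maximality of $u$.

**Raising the solution.** Let $B$ be the set of the values $W_i(p)$ and $W_i(q)$ for high $i$, so that $|B|\le2n$. Write $\lceil v\rceil_B$ for the least element of $B$ that is at least $v$. For high $i$ and $z_0\le z$ in $I$, define
$$\theta_i(z_0,z)=\big(W_i(z_0)+z-z_0\big)\wedge\lceil W_i(z_0)\rceil_B,\qquad\widetilde W_i(z)=\sup_{p\le z_0\le z}\theta_i(z_0,z).$$
Put $\tilde u_i=\widetilde W_i+sz$ on $I$ for high $i$, and $\tilde u_i=u_i$ in all other cases. The following facts hold on $I$ for high $i$.

1. $\widetilde W_i$ is non-decreasing, satisfies $W_i\le\widetilde W_i\le W_i(q)$, and equals $W_i$ at $p$ and $q$.
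2. If $W_i$ is constant, or all its difference quotients are at least 1, then $\widetilde W_i=W_i$.
3. If $u_i\le u_j$, then $\tilde u_i\le\tilde u_j$.
4. If $W_i$ is $\lambda$-Lipschitz with $\lambda\ge1$, then so is $\widetilde W_i$.

The first two are immediate. In (3), if $j$ is high, the definition of $\theta$ is monotone in $W$. If $j$ is low, then $\widetilde W_i\le W_i(q)\le W_j(q)\le W_j$.

For (4), take $z_1<z_2$. If $z_0\le z_1$, then $\theta_i(z_0,z_2)\le\theta_i(z_0,z_1)+z_2-z_1$. If $z_0>z_1$, then
$$\theta_i(z_0,z_2)\le W_i(z_0)+z_2-z_0\le W_i(z_1)+\lambda(z_2-z_1).$$

**Claim:** $\tilde u\le F(\tilde u)$.

We have $F(\tilde u)\ge F(u)=u$. So we need only consider points of $I$ and high indices $i$ to which (2) does not apply. In particular, $u_i$ is not affine with integer slope on $I$.

*Sums and minima.* Suppose $F_i(v)=v_j+\alpha z$ with $\alpha\ge1$. If $j$ is low, then $u_i$ is affine with integer slope. If $j$ is high, then the difference quotients of $W_i$ are at least 1. Both cases are excluded. For $\alpha=0$, and for minima, the claim follows from (3).

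*Infimum waits.* By (3), $\tilde u_i\le\tilde u_j$ everywhere. The function $u_i-\sigma z$ is non-decreasing if $t$ ranges over $[z,1]$, and non-increasing otherwise. It suffices to show that $\tilde u_i-\sigma z$ is monotone in the same direction. By (1), we need only check this on $I$, where it equals $\widetilde W_i-(\sigma-s)z$.

In the non-decreasing case, $\sigma>s$ is excluded by (2), and for $\sigma\le s$ we use (1). In the non-increasing case, the difference quotients of $W_i$ lie in $[0,\sigma-s]$. Then $\sigma=s$ is excluded by (2), and for $\sigma>s$ we use (4).

*Maxima and supremum waits.* Here $F_i(\tilde u)\ge\max(u_i,\tilde u_j)$ for each argument $j$. Fix $z_0\le z$ in $I$. It suffices to bound $\theta_i(z_0,z)$ by $W_i(z)$, or by $\widetilde W_j(z)$ for a high argument $j$. If $W_i(z_0)=W_i(p)$, then $\theta_i(z_0,z)=W_i(p)\le W_i(z)$. So assume that $W_i(z_0)>W_i(p)$.

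Call $t\in I$ a *contact* if $u_i(t)=u_j(t)$ for an argument $j$. If $t>p$, this $j$ is high, since otherwise $W_j(t)<W_j(p)\le W_i(p)\le W_i(t)$. If $z_0$ is a contact, then $\theta_i(z_0,z)=\theta_j(z_0,z)\le\widetilde W_j(z)$, as required. This settles maxima.

Now suppose that $F_i$ is a wait and $z_0$ is not a contact. The function $u_i-\sigma z$ is a running maximum of $u_j-\sigma z$. Hence $W_i$ has slope $\sigma-s$ on every interval without contacts.

- Suppose $\sigma>s$. If $[z_0,z]$ has no contact, then $\theta_i(z_0,z)\le W_i(z)$. Otherwise let $t$ be its first contact. Then $W_j(t)\ge W_i(z_0)+t-z_0$, so $\theta_i(z_0,z)\le\theta_j(t,z)\le\widetilde W_j(z)$.
- Suppose $\sigma\le s$. Let $t$ be the last contact in $[p,z_0]$, or $p$ if there is none. The non-decreasing function $W_i$ is constant on $[t,z_0]$, so $t>p$ and $j$ is high. Then $W_j(z_0)\ge W_j(t)=W_i(z_0)$. This makes $z_0$ a contact, a contradiction.

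This proves the claim.

**Cutting the interval.** By the maximality of $u$, we have $\widetilde W_i=W_i$ for every high $i$. Cut $I$ at the endpoints of the intervals $W_i^{-1}(v)$, for high $i$ and $v\in B$. This makes at most $4n^2$ cuts.

In the interior of a resulting interval, each high $W_i$ is constant or avoids $B$. If it is constant, $u_i$ is affine with slope $s$. If it avoids $B$, take interior points $z_0<z$. Then
$$\lceil W_i(z_0)\rceil_B>W_i(z)\ge\theta_i(z_0,z),$$
which forces $W_i(z)\ge W_i(z_0)+z-z_0$. So each resulting interval is $(s+1)$-good. ∎

It remains to handle the equations (A) that lower slopes. On $[0,\frac12]$ these have $\beta\ge1$, so they add at least $\frac12$. This allows an induction on the cap.

*Proof of Theorem 12.* Let $u$ be the solution given by Lemma 13. For $0\le\gamma\le c$ we have $\gamma\wedge F(u)=\gamma\wedge F(\gamma\wedge u)$. Hence $\gamma\wedge u$ solves the system capped at $\gamma$, and lies above all subsolutions of that system.

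We show, for $\gamma=0,\frac12,1,\dots,c$, that $\gamma\wedge u$ is rational PA with integer slopes and can be computed. The case $\gamma=0$ is trivial. Assume the statement for $\gamma$, and put $\gamma'=\gamma+\frac12$ and $v=\gamma'\wedge u$.

On $[0,\frac12]$, an equation (A) with $\beta\ge1$ gives
$$v_i=\gamma'\wedge\big((\gamma\wedge u_j)+\alpha z+\beta(1-z)\big),$$
which is a known function. An equation (K) gives a known function or a constant. Cut $[0,\frac12]$ into intervals on which all these functions are affine.

Write every other equation as $v_i'=F_i(v)$ and $v_i=\min(v_i',\gamma')$, with new unknowns for $v'_i$ and for the constant $\gamma'$. The extended solution still lies above every subsolution, and it is $(n+2)K_0$-Lipschitz. Lemma 14 applies on each of our intervals. On $[\frac12,1]$, the same argument applies after replacing $z$ by $1-z$.

Thus $v$ is PA with integer slopes, and we can compute a bound $N$ on its number of pieces. It is therefore the pointwise maximum of all PA subsolutions with at most $N$ pieces and with integer slopes bounded by $(n+1)K_0$.

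Such a tuple is described by finitely many real parameters. Being a subsolution is a first-order condition on them in $(\mathbb R,+,<)$ with rational constants. The graph of $v$ is therefore effectively definable in this structure. Quantifier elimination for real addition with order is effective [9], and it yields an explicit description of $v$ with rational coefficients. ∎

This completes the proof of Theorem 2. We leave open whether it extends to negative weights, and whether two strictly positive location weights suffice for undecidability.
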